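# Shaping Advice Stabilizes Exactly the Equilibria of Index +1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn by policy gradient in a stochastic game may circle around a Nash equilibrium or be repelled by it. Potential-based shaping advice leaves the equilibria unchanged. We ask whether it can change which of them are learned, and answer this for the multi-agent actor-critic SAM of Xiao, Ramasubramanian and Poovendran with look-ahead advice. Under a rank condition, some advice makes SAM converge to a regular equilibrium with positive probability if and only if the equilibrium has index +1. The rank condition holds in every irreducible game with tabular policies once the critics remember a short history. It also holds for almost every transition kernel when states are numerous relative to observations. If the equilibrium is linearly unstable under policy gradient, the least size of stabilizing advice is of order $1/\varepsilon$ as the ratio $\varepsilon$ of actor to critic learning rates tends to zero. The same mechanism can trap cooperating agents at a saddle point of their common return.

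## I. Introduction

Reward shaping supplies a reinforcement learning agent with domain knowledge through an additional reward. When this reward is a difference of potentials, optimal policies [2] and Nash equilibria [5], [6] are preserved. Shaping is therefore usually viewed as a way to guide the early part of training.

With several agents, there is a difficulty that early guidance does not address. A Nash equilibrium can be an unstable rest point of policy gradient [10], so that agents leave it however close they start.

The authors of [1] proposed SAM, an actor-critic that pairs a potential on *states and joint actions* with a centralized critic on *states*. They argued that the advice does not distract the agents, because limit points are approximately stationary in the original game. They also reported smaller oscillations with advice in a competitive task. Together, these observations suggest a question: *which equilibria can advice turn into attractors?*

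The pairing used in SAM is what makes the question nontrivial. The critic can cancel the potential only after averaging it over the current policies. When the policies move, the critic lags, and the uncancelled part feeds their velocity back to the actors. We determine what this feedback can stabilize. Our contributions are:

- We prove that no advice lets SAM converge to a regular equilibrium of index −1.
- We prove that, under a rank condition, every regular equilibrium of index +1 is stabilized by some advice. The game may be general-sum and partially observed, and the equilibrium may lie on the boundary of the policy set.
- We verify the rank condition for two large classes of games, and show that the size of our advice has the optimal order. For repeated normal-form games, we allow every ratio of learning rates.
- We characterize the saddle points of a cooperative task at which advice can trap the agents.

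These results concern look-ahead advice and local convergence. The multi-agent experiments in [1] use look-back nonuniform advice and neural critics, which we do not analyze.

Section II discusses related work, and Section III fixes the model. Section IV establishes the limits of advice, and Section V constructs advice that attains them. Section VI works out three tasks, and Section VII concludes.

## II. Related Work

Look-ahead advice was introduced in [3] and combined with actor-critic methods in [7]. For tabular value-based learners, potential-based shaping amounts to a change of initial values [3]–[5]. It can therefore affect which equilibrium is reached [5], but not which ones are stable. A failure of invariance for learned advice was identified in [8], and effects of invariant shaping on training were measured in [9]. Reward modifications that install a new equilibrium were studied in [11]. In comparison, we keep the equilibria fixed and alter their stability.

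Velocity feedback in games goes back to [12]. The authors of [13] showed that any regular, completely mixed equilibrium of a normal-form game is locally stable under some uncoupled higher-order dynamics. The auxiliary systems sometimes have to be unstable [13], [14]. These works design the learning rule, including its auxiliary states. Here the algorithm is given, the only auxiliary states are its critics, and only the potential is designed. Our advice is centralized, so we make no claim about uncoupled learning.

Index +1 is necessary for stability under broad classes of game dynamics [15], and washout filters in control have a similar parity limitation [16]. Our necessity proof is an instance of this idea. The converse is more delicate. It holds in generic symmetric two-player games if one may choose any myopic adjustment dynamics [17]. On the other hand, Hofbauer observed that the uniform equilibrium of the two-population $3\times3$ coordination game has index +1 and is unstable under all natural dynamics. See [18], where index +1 is characterized by adding strategies to the game. Our converse holds for one algorithm, any number of agents, and stochastic games, and it covers Hofbauer's example.

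The main algebraic step, Lemma V.3, uses deflation in the spirit of Sourour's factorization theorem [19]. The additional difficulty is that our factor must be block triangular in a prescribed basis, with diagonal blocks near the identity.

## III. Background

### A. Stochastic Games

A finite stochastic game $\mathcal G$ with $n$ agents has states $S$, action sets $A^i$, a transition kernel $\mathbb T$, rewards $R^i$, surjective observation maps $o^i:S\to O^i$, an initial distribution $\rho_0$, and a discount factor $\gamma\in(0,1)$. Every state is assumed reachable.

Agent $i$ uses a policy $\pi_{\theta_i}(a^i|o^i(s))$. The parameter lies in a closed convex polyhedron $\Theta_i\subseteq\mathbb R^{k_i}$ with nonempty interior, possibly the whole space. On an open set containing $\Theta_i$, we assume that the policy is positive and smooth, and that the scores
$$\psi_i(s,a^i):=\nabla_{\theta_i}\log\pi_{\theta_i}(a^i|o^i(s))$$
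span $\mathbb R^{k_i}$. Policies are *tabular* if $\theta_i$ has one block per observation and $\pi_{\theta_i}(\cdot|o)$ depends only on block $o$. Examples are softmax policies with one logit fixed, and direct parameterization with a positive floor on the probabilities.

Let $P_\theta$ be the state transition matrix and $V_i^\theta\in\mathbb R^S$ the value function of agent $i$. Put
$$d_\theta^\top:=(1-\gamma)\rho_0^\top(I-\gamma P_\theta)^{-1},\qquad J_i(\theta):=(1-\gamma)\rho_0^\top V_i^\theta .$$
We write $\mathbb E_\theta$ for expectation over $s\sim d_\theta$, a joint action $a$, the next state $s'$, and the next joint action $a'$. The policy gradient $g=(g_1,\dots,g_n)$ is given by
$$g_i:=\nabla_{\theta_i}J_i=\mathbb E_\theta\big[\psi_i\,(R^i(s,a)+\gamma V_i^\theta(s'))\big].$$

### B. The Index of an Equilibrium

A point $\theta^*\in\Theta:=\prod_i\Theta_i$ is *stationary* if
$$\langle g(\theta^*),\theta-\theta^*\rangle\le0\quad\text{for all }\theta\in\Theta.\tag{1}$$
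It is a *local Nash equilibrium* if each $\theta_i^*$ locally maximizes $J_i(\cdot,\theta^*_{-i})$ on $\Theta_i$. Such points are stationary.

Let $E_i$ be the linear space parallel to the smallest face of $\Theta_i$ containing $\theta_i^*$. Put $E=\prod_iE_i$ and $m=\dim E$, and let $\Pi_i,\Pi$ be the orthogonal projections onto $E_i,E$. Define
$$H:=\Pi\,Dg(\theta^*)|_E,$$
with blocks $H_{ij}:E_j\to E_i$.

**Definition III.1.** A stationary point is *regular* if $H$ is invertible and (1) is strict for $\theta\notin\theta^*+E$. Its *index* is $\operatorname{sign}\det(-H)$, taken to be $+1$ if $m=0$.

### C. SAM with Look-Ahead Advice

Advice is a family of potentials $\phi_i(s,a)$, where $a$ is the joint action. It is *uniform* if it does not depend on $a$. Each agent has a tabular critic $V_i\in\mathbb R^S$.

At step $t$, a fresh sample $(s,a,s',a')$ is drawn as in $\mathbb E_{\theta}$ at the current parameter. Agent $i$ receives $r^i=R^i(s,a)+\xi^i$. The noises $\xi^i$ are independent of each other and of everything else, with fixed bounded laws of mean zero and positive variance. The updates are
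$$\begin{aligned}
\delta^i&=r^i+\gamma\phi_i(s',a')-\phi_i(s,a)+\gamma V_i(s')-V_i(s),\\
\theta_i&\leftarrow\Gamma_i\big[\theta_i+\alpha_t(\delta^i+\phi_i(s,a))\,\psi_i(s,a^i)\big],\\
V_i&\leftarrow V_i+\varepsilon^{-1}\alpha_t\,\delta^i\,\mathbf 1_s .
\end{aligned}\tag{2}$$
Here $\Gamma_i$ is the Euclidean projection onto $\Theta_i$, and $\alpha_t=(t+t_0)^{-\beta}$ with $\tfrac12<\beta\le1$ and $t_0\ge1$. The sign of the critic update follows the critic ODE of [1]. The ratio $\varepsilon>0$ is fixed during a run, as in the experiments of [1]; the analysis there sends it to zero.

## IV. Limits of Shaping Advice

### A. Centralized Critic

Let $\bar\phi_i^\theta(s)$ be the average of $\phi_i(s,a)$ under the joint policy. Define
$$e_i:=V_i+\bar\phi_i^\theta-V_i^\theta,\qquad M:=\operatorname{diag}(d_\theta)(I-\gamma P_\theta),\qquad B_i:=\gamma\,\mathbb E_\theta[\psi_i\mathbf 1_{s'}^\top].$$

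**Lemma IV.1.** Before projection and per unit of $\alpha_t$, the mean increments of $\theta_i$ and $V_i$ are $g_i+B_ie_i$ and $-\varepsilon^{-1}Me_i$. The matrix $M+M^\top$ is positive definite, and column $s$ of $B_iM^{-1}$ is $\nabla_{\theta_i}\log d_\theta(s)$.

*Proof.* Since $\mathbb E_\theta[\psi_i|s]=0$, the mean actor increment is
$$\mathbb E_\theta\big[\psi_i(R^i+\gamma(\bar\phi_i^\theta+V_i)(s'))\big]=g_i+B_ie_i.$$
By the Bellman equation, the vector $(\mathbb E_\theta[\delta^i|s])_s$ equals $(I-\gamma P_\theta)(V_i^\theta-\bar\phi_i^\theta-V_i)$. This gives the critic increment.

The off-diagonal entries of $M$ are nonpositive. Its row sums are $(1-\gamma)d_\theta>0$ and its column sums are $(1-\gamma)\rho_0\ge0$. Hence $M+M^\top$ is strictly diagonally dominant with positive diagonal.

Finally, the derivative of $d_\theta$ in a direction $u\in\mathbb R^{k_i}$ is
$$\partial_ud_\theta^\top=\gamma d_\theta^\top(\partial_uP_\theta)(I-\gamma P_\theta)^{-1}=u^\top B_i(I-\gamma P_\theta)^{-1}.\tag{3}$$
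Multiply on the right by $\operatorname{diag}(d_\theta)^{-1}$. ∎

Whatever the advice, the rest points are thus the pairs $(\theta^*,V^*)$ with $\theta^*$ stationary and $V_i^*=V_i^{\theta^*}-\bar\phi_i^{\theta^*}$.

Fix a regular stationary point, and evaluate all matrices there. Let
$$\mathbf M=\operatorname{diag}(M,\dots,M),\quad B=\operatorname{diag}(\Pi_1B_1,\dots,\Pi_nB_n),\quad C=D_\theta(\bar\phi^\theta-V^\theta)|_E .$$
The Jacobian of the mean increments on $E\times\mathbb R^{n|S|}$ is
$$L=\begin{pmatrix}H&B\\0&-\mathbf M/\varepsilon\end{pmatrix}\begin{pmatrix}I&0\\C&I\end{pmatrix}.\tag{4}$$
The second factor has determinant one, so
$$\varepsilon^{n|S|}\det(\lambda I-L)=\det\begin{pmatrix}\lambda I-H&-B\\-\lambda\varepsilon C&\varepsilon\lambda I+\mathbf M\end{pmatrix}.\tag{5}$$

A matrix is *Hurwitz* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part. We say that the advice *stabilizes* $\theta^*$ if $L$ is Hurwitz.

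### B. Three Obstructions

**Proposition IV.2.** Let $\theta^*$ be a regular stationary point.

1. Uniform advice does not change $L$.
2. If $\theta^*$ has index −1, then $L$ is unstable for every advice and every $\varepsilon$.
3. If $H$ is unstable, there is $c>0$ such that $L$ is unstable whenever $\varepsilon\le c$ and $\|\phi\|_\infty\le c/\varepsilon$.

*Proof.* For uniform advice, $\bar\phi^\theta$ does not depend on $\theta$. This proves the first claim.

By (4), $\det(-L)=\det(-H)\det(\mathbf M/\varepsilon)$, and $\det\mathbf M>0$. If the index is −1, then $\det(\lambda I-L)$ is negative at $\lambda=0$ and positive for large real $\lambda$. It therefore has a positive root.

The right side of (5) is a polynomial in $\lambda$ whose coefficients are continuous in $(\varepsilon,\varepsilon C)$. At $(0,0)$ it equals $\det\mathbf M\cdot\det(\lambda I-H)$. By Rouché's theorem, a root in the open right half-plane persists for $(\varepsilon,\varepsilon C)$ near $(0,0)$. Since $\|C\|=O(1+\|\phi\|_\infty)$, the third claim follows. ∎

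### C. Analysis of the Iterates

We now pass from $L$ to the random iterates, using two known results.

**Lemma IV.3 ([20]).** Let $Y_t,b_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}|\mathcal F_t]\le(1+a_t)Y_t-b_t+a_t$ for summable constants $a_t\ge0$. Then almost surely $Y_t$ converges and $\sum_tb_t<\infty$.

**Lemma IV.4 (a case of [21, Theorem 2.2.4]).** Let $w_{t+1}=w_t+\alpha_t(f(w_t)+\zeta_{t+1}+\varrho_{t+1})$, where the $\zeta_t$ are uniformly bounded martingale differences and $\varrho_t$ is adapted. Let $f$ be $C^2$ near $0$, with $f(0)=0$ and $Df(0)$ unstable. Suppose that, almost surely on an event $\Omega_0$, $\sum_t|\varrho_t|^2<\infty$ and the conditional covariances of $\zeta_t$ are eventually bounded below by a positive definite matrix. Then $\mathbb P(\Omega_0\cap\{w_t\to0\})=0$.

**Proposition IV.5.** Let $\theta^*$ be a regular stationary point.

1. Let $L$ be Hurwitz and $\eta>0$. If $t_0$ is large enough and the initial point is close enough to $(\theta^*,V^*)$, then (2) converges to $(\theta^*,V^*)$ with probability at least $1-\eta$.
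2. If $L$ is unstable, then $\mathbb P(\theta_t\to\theta^*)=0$ for every initial point and every $t_0$.

*Proof.* Near $\theta^*$, the set $\Theta$ coincides with $\theta^*+(E\oplus\mathcal K)$ for a closed polyhedral cone $\mathcal K\subseteq E^\perp$. Write $\theta-\theta^*=y+z$ with $y\in E$ and $z\in\mathcal K$, and put $w=(y,V-V^*)$. Regularity gives $\langle g(\theta^*),z\rangle\le-c|z|$ on $\mathcal K$, for some $c>0$.

In a small ball $\mathcal U$ around the rest point, the increments are $O(\alpha_t)$. For small $\alpha_t$, the projection therefore leaves $y$ unchanged and projects $z$ onto $\mathcal K$, which does not increase $|z|$. We shrink $\mathcal U$ until the mean actor increment is within $c/2$ of $g(\theta^*)$. In $\mathcal U$ we then have
$$w_{t+1}=w_t+\alpha_t\big(f(w_t)+\zeta_{t+1}+O(|z_t|)\big),\tag{6}$$
$$\mathbb E[|z_{t+1}|^2|\mathcal F_t]\le|z_t|^2-c\alpha_t|z_t|+O(\alpha_t^2),\tag{7}$$
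$$\mathbb E[|z_{t+1}|^3|\mathcal F_t]\le|z_t|^3-c\alpha_t|z_t|^2+O(\alpha_t^3).\tag{8}$$
Here $f$ is smooth, $f(0)=0$, $Df(0)=L$, and the $\zeta_t$ are bounded martingale differences. For (8), use
$$|z+h|^3\le|z|^3+3|z|\langle z,h\rangle+3(|z|+|h|)|h|^2,$$
and bound the term $O(\alpha_t^2|z_t|)$ by $\frac c2\alpha_t|z_t|^2+O(\alpha_t^3)$. Below, Lemma IV.3 is applied from deterministic starting times, to processes stopped on leaving the relevant neighborhood.

*First claim.* Choose a positive definite $Q$ with $L^\top Q+QL=-2I$, and let $Y=w^\top Qw+|z|^2$. After shrinking $\mathcal U$, (6) and (7) give
$$\mathbb E[Y_{t+1}|\mathcal F_t]\le(1-c'\alpha_t)Y_t+O(\alpha_t^2)$$
with $c'>0$. By the supermartingale maximal inequality, the probability of ever leaving $\mathcal U$ is $O(Y_0+\sum_t\alpha_t^2)$. If the iterates never leave, then $Y_t$ converges and $\sum_t\alpha_tY_t<\infty$, so $Y_t\to0$.

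*Second claim.* Let $\Omega_0=\{\theta_t\to\theta^*\}$. We first show that $V_t\to V^*$ on $\Omega_0$. Suppose $|\theta-\theta^*|\le r$ with $r$ small. By Lemma IV.1, the mean critic increment has inner product at most $-c_1|V-V^*|^2$ with $V-V^*$ whenever $|V-V^*|\ge c_2r$. The constants $c_1,c_2>0$ do not depend on $r$. The function $Y=(|V-V^*|-c_2r)_+^2$ has Lipschitz gradient, so
$$\mathbb E[Y_{t+1}|\mathcal F_t]\le Y_t-2c_1\alpha_tY_t+O(\alpha_t^2)(1+Y_t).$$
Thus $Y_t\to0$ on $\Omega_0$. Since $r$ is arbitrary, $V_t\to V^*$ there.

Next take $Y_t=|z_t|^3/\alpha_t$. We have $\alpha_{t+1}^{-1}-\alpha_t^{-1}\le1$, so for $|z_t|\le c/2$, (8) gives
$$\mathbb E[Y_{t+1}|\mathcal F_t]\le Y_t-\tfrac c2|z_t|^2+O(\alpha_t^2).$$
Hence $\sum_t|z_t|^2<\infty$ on $\Omega_0$.

Finally, the reward noise alone contributes to the covariance of $\zeta_{t+1}$ a block diagonal matrix with blocks
$$\operatorname{Var}(\xi^i)\operatorname{diag}\big(\Pi_i\mathbb E_\theta[\psi_i\psi_i^\top]\Pi_i^\top,\ \varepsilon^{-2}\operatorname{diag}(d_\theta)\big).$$
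These are uniformly positive definite in $\mathcal U$. Whenever (6) does not apply, set $\zeta_{t+1}=0$ and place the remainder in $\varrho_{t+1}$. Lemma IV.4 gives $\mathbb P(\Omega_0)=0$. ∎

## V. Stabilization by Nonuniform Advice

Advice enters (4) only through $C$, and $C$ is constrained: its row for state $s$ involves only the policies used at $s$. Moreover, advice of order $1/\varepsilon$ can destabilize the critics themselves. We address the first difficulty with a rank condition, and the second by arranging the agents in a chain.

### A. Revealing Games

**Definition V.1.** The game is *revealing* at $\theta$ if, for all $i,j$, the matrices
$$\nabla_{\theta_i}d_\theta(s)\,\psi_j(s,b)^\top,\qquad s\in S,\ b\in A^j,$$
span $\mathbb R^{k_i\times k_j}$.

Some condition is needed. If transitions ignore the actions, then $B=0$, and $L$ retains the eigenvalues of $H$ for every advice.

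Call each set $\{s:o^j(s)=o\}$ a *cell*. For tabular policies, the scores $\psi_j(s,b)$ are the same at all states of a cell and span the corresponding parameter block. It is therefore enough to check that
$$\text{for every } i \text{ and } 0\ne u\in\mathbb R^{k_i},\text{ every cell contains a state with }\partial_ud_\theta(s)\ne0.\tag{9}$$

The model in [1] allows centralized critics to use additional information. Let $\mathcal G^{(\ell)}$ be the game whose state lists the current state of $\mathcal G$ and the preceding $\ell$ state-action pairs, or all of them during the first $\ell$ steps. Observations and rewards are unchanged. Thus the policies, returns, equilibria and indices are those of $\mathcal G$, and only the critics and the advice use the memory.

**Proposition V.2.** For tabular policies, the following games are revealing at every $\theta$:

1. $\mathcal G^{(1)}$, if all transition probabilities are positive;
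2. $\mathcal G^{(2|S|)}$, if $P_\theta$ is irreducible;
3. $\mathcal G$ itself, for Lebesgue-almost every kernel $\mathbb T$, if each cell has more than $2k$ states, where $k=\sum_ik_i$.

*Proof.* Fix $i$ and $u\neq0$, and put $h(s,a)=u^\top\psi_i(s,a^i)$. Then $h\not\equiv0$ and $\mathbb E_\theta[h|s]=0$. In the first two cases, suppose that (9) fails. The derivative of the occupancy then vanishes on every list that ends at some fixed state $s^\circ$.

1) The list $(s,a,s^\circ)$ has occupancy $\gamma d_\theta(s)\pi_\theta(a|s)\mathbb T(s^\circ|s,a)$. Hence $\partial_u\log d_\theta(s)+h(s,a)=0$ for all $s,a$. Averaging over $a$ shows that $h\equiv0$, a contradiction.

2) A list with $t<2|S|$ transitions occurs only at time $t$. The logarithmic derivative of its occupancy is therefore the sum of $h$ along it. For each $s$, fix a path from the support of $\rho_0$ to $s$ and a path from $s$ to $s^\circ$, each with fewer than $|S|$ transitions. Let $h_-(s)$ and $h_+(s)$ be the sums of $h$ along them. Concatenating paths gives
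$$h_-(s)+h_+(s)=0,\qquad h_-(s)+h(s,a)+h_+(s')=0$$
for every possible transition $(s,a,s')$. Thus $h(s,a)=h_-(s')-h_-(s)$, and averaging gives $P_\theta h_-=h_-$. By irreducibility $h_-$ is constant, so again $h\equiv0$.

3) Choose $2k$ states in a cell. They form a proper subset $S_0$ of $S$. Consider
$$\Xi(\mathbb T,\theta,u)=(\partial_ud_\theta(s))_{s\in S_0}$$
for positive kernels $\mathbb T$, parameters $\theta$ in a neighborhood of $\Theta$, and unit vectors $u$.

Perturb $\mathbb T(s'|s,a)$ by $h(s,a)\nu(s')$, where $\nu$ is small and sums to zero. This leaves $P_\theta$ and $d_\theta$ unchanged at the given $\theta$. By (3), it changes $\partial_ud_\theta^\top$ by $\gamma\,\mathbb E_\theta[h^2]\,\nu^\top(I-\gamma P_\theta)^{-1}$. These changes fill a neighborhood of zero among the vectors with sum zero. Since $S_0\ne S$, the map $\Xi$ is a submersion.

The zero set of $\Xi$ has codimension $2k$, while $(\theta,u)$ has dimension $k+k_i-1<2k$. Its projection to the space of kernels is therefore null. Take the union over agents and cells. ∎

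The third case suits the model of [1], in which the state is the tuple of observations. With $S=O^n$, $|O|\ge2$ and a fixed number of actions, cells have $|O|^{n-1}$ states, whereas $k$ grows linearly in $n$.

### B. Assigning Eigenvalues Along a Chain

**Lemma V.3.** Let $G$ be an invertible real $m\times m$ matrix, partitioned into $n\times n$ blocks with $n\ge2$ and nonempty square diagonal blocks. Suppose that $G_{1n}\ne0$. Then there are block lower triangular matrices $T$, with diagonal blocks arbitrarily close to identity matrices, such that $1$ is an eigenvalue of $TG$ of algebraic multiplicity at least $m-1$.

*Proof.* Let $F_j$ be the span of the last $j$ blocks of coordinates. We obtain a flag
$$0=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_n=\mathcal X.$$
The hypothesis says that $GF_1\not\subseteq F_{n-1}$. We seek $T$ that preserves the flag and is close to the identity on each quotient $F_j/F_{j-1}$. We use induction on $m$.

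The statement is unchanged on passing to the dual space and the annihilator flag, because $TG$ and $T^\top G^\top$ have the same characteristic polynomial. If $n=2$ and $m\ge3$, we may therefore assume that $W:=\mathcal X/F_{n-1}$ has dimension at least two.

Let $p:\mathcal X\to W$ be the quotient map, put $q=pG$, and choose $f\in F_1$ with $qf\ne0$. We first find $T_1$ of the required form and $x\notin F_{n-1}$ with $T_1Gx=x$. If $m\ge3$, we also ensure that the map $G'$ induced by $T_1G$ on $\mathcal X/\mathbb Rx$ satisfies the hypothesis for the image flag.

*Case 1: $\dim W\ge2$.* Let $\sigma$ be a linear right inverse of $p$. For $u\in F_{n-1}$ and $X\in\operatorname{End}(W)$, put
$$x=u+\sigma(I-Xq\sigma)^{-1}Xqu .$$
Wherever this is defined, $px=Xqx$.

We claim that, for a suitable $u$, the rational function $X\mapsto qx \bmod \mathbb Rqf$ is not identically zero. If $qF_{n-1}\not\subseteq\mathbb Rqf$, choose $u$ with $qu\notin\mathbb Rqf$ and evaluate at $X=0$. Otherwise $q\sigma W\not\subseteq\mathbb Rqf$, since $q$ is onto. In that case take $u=f$. The derivative of $qx$ at $X=0$ is $X\mapsto q\sigma Xqf$, which is nonzero modulo $\mathbb Rqf$. This proves the claim.

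We can thus choose an invertible $X$ arbitrarily close to $I$ with $qx\notin\mathbb Rqf$. In particular $px\ne0$ and $Gx\notin F_{n-1}$. Since $px=Xp(Gx)$, there is a map $T_1$ that fixes $F_{n-1}$ pointwise, induces $X$ on $W$, and sends $Gx$ to $x$. Moreover,
$$pT_1Gf=Xqf\notin\mathbb RXqx=\mathbb Rpx,$$
which is the hypothesis for $G'$.

*Case 2: $\dim W=1$.* Here $m=2$ or $n\ge3$. Identify $W$ with $\mathbb R$ and scale $f$ so that $qf=1$. Since $pf=0$, the functionals $p,q$ are independent. For any $x$ with $px=qx=1$, the map
$$T_1=I+(x-Gx)p$$
is the identity on every quotient and satisfies $T_1Gx=x$. This settles $m=2$.

If $n\ge3$, identify $\mathcal X/\mathbb Rx$ with $F_{n-1}$. Then $G'f=G(f-x)$. As $x$ varies, $f-x$ ranges over $\{v\in\ker q:pv=-1\}$, and this set spans $\ker q=G^{-1}F_{n-1}$. We can therefore choose $x$ with $G'f\notin F_{n-2}$, which is the hypothesis for the shorter flag.

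*Completion.* In both cases, induction supplies $T'$ for $G'$. Choose a complement of $\mathbb Rx$ containing $F_{n-1}$, and identify it with $\mathcal X/\mathbb Rx$. Let $T_2$ act as $T'$ on this complement and fix $x$. Then $T=T_2T_1$ has the required form. The map $TG$ fixes $x$ and induces $T'G'$ on the quotient, which proves the lemma. ∎

### C. Analysis and Algorithm

The next lemma is the usual separation into fast and slow modes [22].

**Lemma V.4.** For advice $\phi^0$, put $C^0=D_\theta\bar\phi^{0,\theta}|_E$ and $K=B\mathbf M^{-1}C^0$. Suppose that $I-K$ is invertible, and that $(I-K)^{-1}H$ and $C^0B-\mathbf M$ are Hurwitz. Then $\phi^0/\varepsilon$ stabilizes $\theta^*$ for all sufficiently small $\varepsilon$.

*Proof.* As $\varepsilon\to0$, we have $\varepsilon C\to C^0$. The polynomial (5) tends to $\det\mathbf M\cdot\det(\lambda(I-K)-H)$. Hence $m$ eigenvalues of $L$ tend to those of $(I-K)^{-1}H$.

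Exchanging the factors in (4) shows that $\varepsilon L$ is similar to
$$\begin{pmatrix}\varepsilon H&\varepsilon B\\\varepsilon CH&\varepsilon CB-\mathbf M\end{pmatrix}\longrightarrow\begin{pmatrix}0&0\\C^0H&C^0B-\mathbf M\end{pmatrix}.$$
So $n|S|$ eigenvalues of $L$ have real parts tending to $-\infty$. The two groups are disjoint and exhaust the spectrum. ∎

We can now state the main result.

**Theorem V.5.** Let $\theta^*$ be a regular local Nash equilibrium at which the game is revealing. The following are equivalent.

1. The index of $\theta^*$ is +1.
2. There is advice $\phi^0$ such that $\phi^0/\varepsilon$ stabilizes $\theta^*$ for all sufficiently small $\varepsilon$.
3. For some advice, some $\varepsilon$, some $t_0$ and some initial point, SAM satisfies $\mathbb P(\theta_t\to\theta^*)>0$.

The equivalence also holds for a regular stationary point that is not a local Nash equilibrium, provided $H_{ij}\ne0$ for some $i\ne j$. If $H$ is unstable, the order $1/\varepsilon$ in the second statement cannot be reduced.

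*Proof.* Proposition IV.5 gives $2\Rightarrow3$. Propositions IV.2 and IV.5 give $3\Rightarrow1$ and the last assertion. It remains to prove $1\Rightarrow2$.

Suppose first that $H$ is block diagonal, so that $\theta^*$ is a local Nash equilibrium by hypothesis. Each $H_{ii}$ is an invertible Hessian at a local maximum. Hence $H$ is negative definite, and Lemma V.4 applies with $\phi^0=0$.

Otherwise, number the agents so that $H_{1n}\neq0$. Consider advice of the form
$$\phi_i^0(s,a)=\sum_jf_{ij}(s,a^j).\tag{10}$$
The block $C^0_{ij}$ depends only on $f_{ij}$, and does so linearly. By Lemma IV.1,
$$K_{ij}=\sum_{s,b}f_{ij}(s,b)\,\pi_{\theta_j^*}(b|o^j(s))\;\Pi_i\nabla_{\theta_i}\log d_{\theta^*}(s)\,\big(\Pi_j\psi_j(s,b)\big)^\top.\tag{11}$$
Since the game is revealing, the linear map $f_{ij}\mapsto K_{ij}$ is onto. Fix a linear right inverse for each pair $(i,j)$.

Apply Lemma V.3 to $G=-H$, omitting any empty blocks. When the diagonal blocks of $T$ are close to the identity, $\det T>0$. The eigenvalues of $TG$ are then
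$$1,\ \dots,\ 1,\ \det T\cdot\det(-H).$$
All are positive, because the index is +1. Put $K=I-T^{-1}$, and obtain the $f_{ij}$ from the fixed right inverses. Then $(I-K)^{-1}H=TH$ is Hurwitz.

For $j>i$ we have $K_{ij}=0$, and hence $C^0_{ij}=0$. Thus $C^0B-\mathbf M$ is block lower triangular, with diagonal blocks $C^0_{ii}\Pi_iB_i-M$. Each $C^0_{ii}$ is a fixed linear function of $I-T_{ii}^{-1}$. If the $T_{ii}$ are chosen close enough to the identity, these diagonal blocks are Hurwitz, however large the other blocks of $T$ are. Lemma V.4 completes the proof. ∎

Algorithm 1 summarizes the construction. Each agent may be advised strongly about the agents before it, weakly about itself, and not at all about those after it.

> **Algorithm 1: Stabilizing advice**
>
> **Input:** a point $\theta^*$ of index +1 as in Theorem V.5, with $H$ not block diagonal.
>
> 1. Number the agents so that $H_{1n}\ne0$.
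> 2. Apply Lemma V.3 to $-H$, obtaining $T$ with diagonal blocks sufficiently close to the identity.
> 3. Take the minimum-norm solution of (11) with $K=I-T^{-1}$.
> 4. Form $\phi^0$ by (10), and run (2) with advice $\phi^0/\varepsilon$ for a small $\varepsilon$.

**Remark V.6.** Regular stationary points move continuously with the game, and being Hurwitz is an open condition. For a fixed $\varepsilon$, advice computed from one model therefore stabilizes the corresponding exact stationary point of every sufficiently close game.

**Corollary V.7.** Consider a fully observed, irreducible game. Let policies be parameterized directly with a positive floor, and give the critics memory $2|S|$. Suppose that all Nash equilibria in this policy class are regular. Then their number is $2r+1$ for some $r\ge0$, and exactly $r+1$ of them can be stabilized by advice. In particular, a unique equilibrium can always be stabilized.

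*Proof.* Since $d_\theta>0$, stationarity says that at each state each agent maximizes its action value over the allowed mixtures. This is the Bellman optimality condition, so the stationary points are exactly the Nash equilibria.

They are also the fixed points of $\theta\mapsto\Gamma(\theta+g(\theta))$ on the compact convex set $\Theta$. Near a regular point, this map equals $\theta^*+\Pi(\theta-\theta^*+g(\theta))$. The fixed point is therefore isolated, with fixed-point index $\operatorname{sign}\det(-H)$. These indices sum to one by the Lefschetz–Hopf theorem. Apply Proposition V.2 and Theorem V.5. ∎

The next corollary shows that preserving stationary points does not prevent advice from distracting the agents.

**Corollary V.8.** Let all agents share the return $J$. Let $\theta^*$ be an interior nondegenerate critical point of $J$ at which the game is revealing and $H_{ij}\ne0$ for some $i\ne j$. Let $r$ be the number of positive eigenvalues of the Hessian. Then some advice stabilizes $\theta^*$ if and only if $r$ is even. If $r>0$ and $\varepsilon$ is small, SAM without advice converges to $\theta^*$ with probability zero.

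*Proof.* Here $H$ is the Hessian, so the index is $(-1)^r$. Apply Theorem V.5 and Propositions IV.2 and IV.5. ∎

### D. Repeated Normal-Form Games

When $\mathcal G$ has one state, the critics need not be fast. We use Sourour's theorem [19] in the following form: a real nonscalar matrix with positive determinant is a product of two real matrices with positive eigenvalues.

**Theorem V.9.** Let $\mathcal G$ have one state, and let $\theta^*$ be a regular local Nash equilibrium of index +1. For every $\varepsilon>0$, some advice stabilizes $\theta^*$ in $\mathcal G^{(1)}$.

*Proof.* The states of $\mathcal G^{(1)}$ are the initial state and the joint actions. The initial state is never a successor. Its critic entries contribute only the eigenvalue $-(1-\gamma)/\varepsilon$, and we discard them. On the remaining states,
$$M=\gamma\operatorname{diag}(\pi)-\gamma^2\pi\pi^\top$$
is symmetric, where $\pi$ is the distribution of the joint action. The scores do not depend on the state and have a positive definite covariance matrix. Hence each $B_i$ is onto, and every matrix $C$ is realized by some advice.

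If $H$ is block diagonal, it is negative definite and $C=0$ works. Otherwise, for each $i$, choose eigenvectors of $M$ whose images under $\Pi_iB_i$ form a basis of $E_i$. This gives block diagonal matrices $U,\Lambda$ with $BU=I$ and $\mathbf MU/\varepsilon=U\Lambda$, where $\Lambda$ has positive eigenvalues.

Take $C=UZ$, with $Z$ to be chosen. The space $E\times\operatorname{range}U$ is invariant under $L$, and the eigenvalues on the quotient belong to $-\mathbf M/\varepsilon$. On the invariant space, the characteristic polynomial is
$$\det\big(\lambda^2I+\lambda(\Lambda-H-Z)-\Lambda H\big).\tag{12}$$
The matrix $-\Lambda H$ has positive determinant and a nonzero off-diagonal block. Write it as $XY$, where $X$ and $Y$ have positive eigenvalues, and set $Z=\Lambda-H-X-Y$. Then (12) equals $\det(\lambda I+X)\det(\lambda I+Y)$. ∎

## VI. Examples

We illustrate the results with exact calculations in three repeated games. Actions are $a^i=\pm1$, and policies are $\pi_{\theta_i}(a^i)=(1+a^i\theta_i)/2$. The critics see the previous joint action $b$, and $\theta^*=0$. We use the advice
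$$\phi_i(b,a)=\gamma^{-1}b^i(Za)_i .$$
The value functions below are quadratic forms in $\theta$, so their derivatives vanish at $0$. Stability is therefore decided by (12) with $\Lambda=\mu I$, where $\mu=\gamma2^{-n}/\varepsilon$.

### A. Matching Pennies

Let $R^1=a^1a^2=-R^2$, and take $Z=\kappa H$. The potential is then $\kappa\gamma^{-1}R^i(b^i,a^{-i})$, a multiple of what an agent's previous action would earn now. With $c=1+\kappa$, the polynomial (12) is
$$\lambda^4+2\mu\lambda^3+(\mu^2+c^2)\lambda^2+2c\mu\lambda+\mu^2 .$$
Without advice it equals $(\lambda+\mu)^2(\lambda^2+1)$, which describes an undamped oscillation. Its third Hurwitz determinant is $4\kappa\mu^2(\mu^2+c^2)$. Thus every $\kappa>0$ damps the oscillation, for every $\varepsilon$.

### B. Jordan's Three-Player Game

Let $R^1=a^1a^2$, $R^2=a^2a^3$ and $R^3=-a^3a^1$ [23]. Without advice, (12) equals $(\lambda+\mu)^3(\lambda^3+1)$. SAM then converges to the equilibrium with probability zero.

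Advise only the first agent, taking $(-3,\,3\mu,\,3\mu+3)$ as the first row of $Z$ and setting the other rows to zero. The polynomial becomes $(\lambda+\mu)^3(\lambda+1)^3$, and the equilibrium is stable.

### C. Covering Two Landmarks

Each agent chooses one of two landmarks. With two agents and common reward $-a^1a^2$, uniformly random play has index −1. No advice makes the agents converge to it.

With three agents, take the common reward $-(a^1a^2+a^1a^3+a^2a^3)$. It equals $1$ when both landmarks are covered and $-3$ otherwise. Random play earns $0$. It is a saddle point with Hessian eigenvalues $-2,1,1$, so its index is +1. Put
$$T=\begin{pmatrix}1&0&0\\3&1&0\\-3&4&1\end{pmatrix},\qquad -TH=\begin{pmatrix}0&1&1\\1&3&4\\5&-2&1\end{pmatrix}.$$
The second matrix has eigenvalues $1,1,2$. For $Z=\mu I-H-\sqrt\mu\,(T^{-1}-TH)$, the polynomial (12) is
$$(\lambda+\sqrt\mu)^5(\lambda+2\sqrt\mu).$$
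This advice makes random play an attractor, although arbitrarily small joint changes of policy improve the return.

## VII. Conclusion

This paper determined which regular equilibria of a revealing game SAM can learn with look-ahead advice. The advice preserves the stationary policies and their indices, and the index is the only obstruction to stabilizing an equilibrium. Advice can thus make an otherwise unlearnable equilibrium attract the agents, and it can do the same for an undesirable saddle point.

Three questions remain open: i) which equilibria can be stabilized in games that are not revealing, such as fully observed games with tabular policies and no critic memory; ii) when convergence can be made global; and iii) whether stabilizing advice can be learned without a model. The last is unlikely to have an efficient general solution, since finding an equilibrium of positive index is PPADS-complete [24].
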